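# Reduced-rank modeling of mixed and incomplete outcomes under arbitrary within-subject dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys and cohort studies record continuous, binary and count outcomes on the same subjects. These outcomes often remain dependent after adjustment for the features, and they tend to go missing in blocks. The performance bound of Luo et al. for mixed-response reduced-rank regression allows neither phenomenon. We establish an oracle inequality that allows both, requires only finite variances, and holds for every design matrix. With $q$ outcomes, $s$ observed values, a design of rank $d$ and a signal of rank $r$, the rate is $(rq+d\kappa_r)/s$, where $\kappa_r$ is the sum of the $r$ largest eigenvalues of a co-observation matrix. There is no logarithmic factor and no condition on the sample size. The estimator adapts to the rank and is computable in polynomial time. A matching lower bound holds when subjects skip whole modules of outcomes. In particular, when entries are missing independently, arbitrary dependence among the outcomes of each of $n$ subjects gives the minimax rate $r(d+q)/s+d/n$, whose last term does not grow with the rank.

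*AMS subject classifications:* 62H12, 62J12, 62C20

*Keywords:* Dependent outcomes; Minimax rate; Mirror descent; Missing data; Multivariate regression

## 1. Introduction

A health questionnaire may ask each participant for self-rated scores, yes-or-no answers and numbers of hospital visits. Two questions about daily activities will usually receive related answers, even after age and medical history are accounted for. A participant who skips one of them is also likely to skip the other. In a split questionnaire [24], whole modules are left unobserved by design. In such data the subjects may be treated as independent, but the entries of the response matrix may not.

Luo et al. [20] proposed mixed-response reduced-rank regression (mRRR) for incomplete outcomes of several types. Suppose there are $n$ subjects, $q$ outcomes and $s$ observed values, and the design has rank $d$. Let $\boldsymbol\Theta^*$ be the matrix of natural parameters. Theorem 1 of [20] states that, with high probability, a global minimizer of a rank-penalized likelihood criterion satisfies

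$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\max\left\{\sqrt{\frac{\ln(d+q)}{s}},\ \frac{r(n\vee q)\ln(d+q)}{s}\right\}.\tag{1}
$$

Here $r$ is the rank of the feature coefficients plus the rank of the control effects, and model constants are suppressed. When $q$ is fixed and $s\le nq$, this bound does not tend to zero as $n$ grows. It also requires independently sampled entries, independent sub-exponential errors and known dispersions.

The proof of (1) builds on the matrix completion bounds of Klopp [13] and Lafond [16]. Related models with mixed data or covariates were later studied in [7,10,25]. For linear reduced-rank regression with $p$ predictors, Mai and Alquier [21] obtained the rate $r(p+q)/s$ up to a logarithm, using a quasi-Bayesian estimator. Yang and Ma [26] gave an efficient method whose error depends on the feature dimension. Their bound involves incoherence parameters, a condition number and a logarithm. Without features, the logarithm was removed by Klopp [14] for Bernoulli sampling, and by Liu and Weng [18] for sampling with replacement. The rates quoted from [14,18,21,26] are for independent errors and independently sampled entries. Alquier et al. [3] allowed weakly dependent errors in time series completion. We know of no earlier minimax rate for this regression problem when the dependence within a subject is unrestricted.

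Our contributions are the following.

(i) We prove an oracle inequality under arbitrary within-subject dependence, both among the outcomes and among their missingness indicators. Only the means and an upper bound on the variances are specified.

(ii) In the setting of [20], we remove the first term of (1) and the sample size condition. When the sampling probabilities are of comparable size, the second term becomes $r(d+q)/s$, for every design.

(iii) We prove matching lower bounds, which identify the cost of dependence under modular missingness.

(iv) The upper bounds are attained in polynomial time, without knowledge of the rank.

Our estimator is a stochastic mirror descent procedure rather than a penalized likelihood, and several of its ingredients are known. The semidefinite embedding follows Hazan et al. [11]. Log-determinant regularizers were used to remove logarithms from online regret bounds in [8,19,22], and regret analysis in local norms goes back to [1]. Restarting to exploit sparsity or low rank appears in [2,12], gradient truncation in [23], and our selection rule is Lepski's [17]. The main new step is a variance bound, Lemma A.2, for a regularizer that combines log-determinants with a quadratic term. Truncation in the local norm of this regularizer then controls dependence, heavy tails and high leverage together.

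Section 2 describes the model, and Section 3 gives the upper and lower bounds. Section 4 defines the estimator. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Mixed-response reduced-rank regression with dependent records

Let $\mathbf A=(\mathbf Z,\mathbf X)$ be a fixed matrix with $n$ rows, containing the control variables and the features. Write $r(\cdot)$ for the rank, $d=r(\mathbf A)$ and $a=d\wedge q$. Let the columns of $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)^\top\in\mathbb R^{n\times d}$ be an orthonormal basis of the column space of $\mathbf A$. As in [20], the true parameter $\boldsymbol\Theta^*=\mathbf Z\boldsymbol\beta^*+\mathbf X\mathbf C^*$ belongs to

$$
\mathcal C=\{\boldsymbol\Theta=\mathbf Z\boldsymbol\beta+\mathbf X\mathbf C\in\mathbb R^{n\times q}:\ \max_{i,k}|\theta_{ik}|\le K\}.
$$

Note that $r(\boldsymbol\Theta^*)\le r(\mathbf C^*)+r(\mathbf Z\boldsymbol\beta^*)$.

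Consider a random triple $(I,S,\mathbf y)$, consisting of a subject $I\in\{1,\dots,n\}$, a set $S\subseteq\{1,\dots,q\}$ and an outcome vector $\mathbf y\in\mathbb R^q$. A *record* reveals $I$, $S$ and $(y_k)_{k\in S}$. The data are $m$ records obtained in one of two ways.

- **Scheme I.** The records are independent copies of this record.
- **Scheme II.** Here $m=n$ and $I$ is uniform. Each subject $i$ supplies exactly one record, drawn from the conditional law given $I=i$, independently of the other subjects.

We call Scheme I with $|S|=1$ *entrywise sampling*. It is the model of [13,16] and of the proof in [20]. Scheme II describes an ordinary incomplete data table.

Let $\ell=\mathrm E|S|$, so that $s=m\ell$ is the expected number of observed values. Define the sampling weights and the $q\times q$ *co-observation matrices* by

$$
\pi_{ik}=\frac{\Pr(I=i,\ k\in S)}{\ell},\qquad(\boldsymbol\Gamma_i)_{kk'}=\frac{nq}{\ell}\Pr(I=i,\ k\in S,\ k'\in S).
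$$

The weights sum to one. Each $\boldsymbol\Gamma_i$ is positive semidefinite, with diagonal entries $nq\pi_{ik}$. It equals $\mathbf I_q$ under uniform entrywise sampling, and $\mathbf 1\mathbf 1^\top$ for a complete table. We write $\|\boldsymbol\Theta\|_\pi^2=\sum_{i,k}\pi_{ik}\theta_{ik}^2$.

Our main example of Scheme II is *modular missingness*. The outcomes are partitioned into modules of any sizes, and each subject answers each module independently with probability $\tau\in(0,1]$. Then $s=nq\tau$. The entry $(\boldsymbol\Gamma_i)_{kk'}$ is $1$ if $k$ and $k'$ share a module, and $\tau$ otherwise. Let $q_r$ be the total size of the $r$ largest modules, with $q_r=q$ if there are fewer than $r$.

## 3. Non-asymptotic analysis

From now on, $\lesssim$ and $\gtrsim$ hide only numerical constants.

**Condition 1.** *The known functions $b_1,\dots,b_q$ are twice differentiable, and $0<\underline\gamma\le b_k''\le\overline\gamma$ on $[-K,K]$.*

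**Condition 2.** *Given $I=i$, the vector $\mathbf y$ is independent of $S$, and for every $k$,*

$$
\mathrm E(y_k\mid I=i)=b_k'(\theta^*_{ik}),\qquad\operatorname{var}(y_k\mid I=i)\le\sigma^2 .
$$

**Remark 1.** Condition 2 places no restriction on the dependence among $y_1,\dots,y_q$, which may differ between subjects. It covers exponential dispersion margins with unknown, bounded dispersions, as well as overdispersed and heavy-tailed outcomes. For the model analyzed in [20], it holds with $\sigma^2=\overline\gamma$.

The sampling condition has two versions. Each defines a complexity $H_r$ for $1\le r\le a$, and two auxiliary numbers $\omega$ and $L$. Version (a) is the main one. Version (b) covers the very uneven entrywise sampling permitted in [20].

**Condition 3.** *For all $i,k$, we have $\pi_{ik}\ge1/(\mu nq)$. In addition, one of the following holds.*

*(a) For all $i$, $\operatorname{tr}\boldsymbol\Gamma_i\le\nu_1q$, and the sum of the $r$ largest eigenvalues of $\boldsymbol\Gamma_i$ is at most $\kappa_r$, where $\kappa_1\le\dots\le\kappa_a$. Set*

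$$
H_r=\nu_1rq+d\kappa_r,\qquad\omega=\kappa_1,\qquad L=1 .
$$

*(b) $|S|=1$, $\max_{i,k}nq\pi_{ik}\le\kappa_1$, and for some $v\ge d\vee q$,*

$$
nq\sum_{i,k}\pi_{ik}\mathbf u_i\mathbf u_i^\top\preceq v\mathbf I_d,\qquad nq\max_k\sum_i\pi_{ik}\|\mathbf u_i\|^2\le v .
$$

*Set $L=\lceil\log_2(2+a\kappa_1/v)\rceil$, $H_r=rvL$ and $\omega=1$.*

Put $V^2=\sigma^2+4\overline\gamma^2K^2$. The estimator $\widehat{\boldsymbol\Theta}\in\mathcal C$ is defined by Algorithm 2 in Section 4. It uses $K$, $\ell$, a confidence level and the scalar constants in Conditions 1–3. It needs no other knowledge of the sampling law, and none of the rank or the error correlations.

**Theorem 1.** *Assume Conditions 1–3, under either scheme, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\min_{\boldsymbol\Theta\in\mathcal C}\left\{\frac{\mu\overline\gamma^2}{\underline\gamma^2}\|\boldsymbol\Theta-\boldsymbol\Theta^*\|_\pi^2+\frac{\mu^2V^2}{\underline\gamma^2}\,\frac{H_{r(\boldsymbol\Theta)\vee1}+\omega/\delta}{s}\right\}.
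$$

We first specialize to the setting of [20]. In both corollaries, $r=r(\boldsymbol\Theta^*)\vee1$.

**Corollary 1.** *Assume Conditions 1 and 2, and entrywise sampling with $\pi_{ik}\ge1/(\mu nq)$. With the corresponding tuning, each bound below holds with probability at least $1-1/\{10(d+q)\}$.*

*If all row and column sums of $(\pi_{ik})$ are at most $\nu/(n\wedge q)$, as assumed in [20], then*

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\frac{\mu^2\nu V^2}{\underline\gamma^2}\,\frac{r(n\vee q)\ln(1+a)}{s}.\tag{2}
$$

*If $\pi_{ik}\le\kappa/(nq)$ for all $i,k$, then*

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\frac{\mu^2\kappa V^2}{\underline\gamma^2}\,\frac{r(d+q)}{s}.\tag{3}
$$

For (2), use version (b) with $v=\kappa_1=\nu(n\vee q)$, noting that $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I_d$ and $\|\mathbf u_i\|\le1$. For (3), use version (a) with $\nu_1=\kappa$ and $\kappa_r=r\kappa$. In both cases $\omega/\delta\lesssim H_1$.

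For fixed $K$, $\underline\gamma$ and $\overline\gamma$, the bound (2) improves (1) under weaker assumptions. The factor $K^2$ in $V^2$ is absent from the second term of the bound in [20], but it appears in [13,18].

The bound (3) has neither the logarithms of [21,26] nor the incoherence conditions of [26]. It also adds to the results for $\mathbf A=\mathbf I_n$. Under finite variance alone, the logarithm-free bounds of [18] require either symmetric errors, or uniform sampling with an aspect ratio of at least $\ln^4(n+q)$. They also require $s\gtrsim(n\wedge q)\ln^4(n+q)$. None of this is needed in (3). On the other hand, [18] tolerates larger individual $\pi_{ik}$ without a logarithm, and [21] bounds the $\pi$-weighted error for every $\pi$.

We now turn to dependent records. Under modular missingness, $\boldsymbol\Gamma_i$ is $\tau\mathbf 1\mathbf 1^\top$ plus $1-\tau$ times a block diagonal matrix of ones. Hence version (a) holds with $\mu=\nu_1=1$ and $\kappa_r=q_r+\tau q$.

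**Corollary 2.** *Under Conditions 1 and 2 and modular missingness, with probability at least $1-1/(10d)$,*

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\frac{V^2}{\underline\gamma^2}\left(\frac{rq+dq_r}{s}+\frac dn\right).\tag{4}
$$

For modules of size one, the rate is $r(d+q)/s+d/n$. Replacing $\kappa_r$ by $r\kappa_1$ would give $rd/n$ in the last term, so the partial sum of eigenvalues matters.

Two simple ways to avoid the dependence are less efficient. Keeping one outcome per subject leads to the rate $r(d+q)/n$, and fitting each outcome separately leads to $dq/s$. If $d=q=r^2$ and $\tau=1/r$, both are of order $r^3/n$, whereas (4) is of order $r^2/n$.

The rates in (3) and (4) cannot be improved in general.

**Theorem 2.** *Let $b_k(\theta)=\theta^2/2$ for all $k$, and let $1\le r\le d\wedge q$. Suppose the column space of $\mathbf A$ is spanned by the indicators of $d$ classes of subjects, whose sizes differ by at most one. Consider either of the following cases:*

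*(i) uniform entrywise sampling, with $\Phi=r(d+q)/s$;*

*(ii) modular missingness, with $\Phi=(rq+dq_r)/s+d/n$, where either the modules have equal sizes or $\sigma^2d\le K^2n\tau$.*

*For every estimator $\widetilde{\boldsymbol\Theta}$, there are $\boldsymbol\Theta^*\in\mathcal C$ of rank at most $r$ and jointly Gaussian outcomes satisfying Condition 2 such that, with probability at least $1/8$,*

$$
\frac{\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\gtrsim\min(K^2,\sigma^2\Phi).
$$

The normalized error of $\widehat{\boldsymbol\Theta}$ never exceeds $4K^2$. Thus the upper and lower bounds agree up to numerical constants whenever $\sigma\gtrsim K$. Case (i) is essentially the classical bound of [15]. Case (ii) shows that both terms caused by dependence, $dq_r/s$ and $d/n$, are necessary.

## 4. Computation

Write $\boldsymbol\Theta(\mathbf M)=\sqrt{nq}\,\mathbf U\mathbf M$ and $\mathcal M=\{\mathbf M\in\mathbb R^{d\times q}:\boldsymbol\Theta(\mathbf M)\in\mathcal C\}$. This map preserves rank, and $\|\boldsymbol\Theta(\mathbf M)\|_F^2=nq\|\mathbf M\|_F^2$. In particular, $\|\mathbf M\|_F\le K$ on $\mathcal M$.

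A record contributes the working loss $\ell^{-1}\sum_{k\in S}\{b_k(\theta_{Ik})-y_k\theta_{Ik}\}$, where $\boldsymbol\Theta=\boldsymbol\Theta(\mathbf M)$. Its gradient is

$$
\mathbf G(\mathbf M)=\frac{\sqrt{nq}}{\ell}\mathbf u_I\boldsymbol\xi^\top,\qquad\xi_k=\mathbf 1(k\in S)\{b_k'(\theta_{Ik})-y_k\}.
$$

The iterates will be positive semidefinite matrices $\mathbf P$ of order $d+q$. Let $\mathbf P_{12}$ denote the upper right $d\times q$ block, and put

$$
\mathbf G^\sharp=\begin{pmatrix}\mathbf 0&\mathbf G\\\mathbf G^\top&\mathbf 0\end{pmatrix}.
$$

For a working rank $r\le a$, define the regularizer

$$
\Psi(\mathbf P)=\frac{ar}{2}\|\mathbf P\|_F^2-\sum_{j=0}^{L-1}c_j\ln\det(\mathbf P+\lambda_j\mathbf I),
$$

where $\lambda_j=2^j/a$, $c_0=1$, and $c_j=2^j/L$ for $j\ge1$. Its Bregman divergence is $\mathcal B(\mathbf Q,\mathbf P)=\Psi(\mathbf Q)-\Psi(\mathbf P)-\langle\nabla\Psi(\mathbf P),\mathbf Q-\mathbf P\rangle$.

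Let $\mathbf P=\sum_hx_h\mathbf z_h\mathbf z_h^\top$ be a full eigen-decomposition. On symmetric matrices, the norm defined by the Hessian of $\Psi$ at $\mathbf P$ and its dual are

$$
\|\mathbf Q\|_{\mathbf P}^2=\sum_{h,h'}w(x_h,x_{h'})(\mathbf z_h^\top\mathbf Q\mathbf z_{h'})^2,\qquad\|\mathbf Q\|_{\mathbf P,*}^2=\sum_{h,h'}\frac{(\mathbf z_h^\top\mathbf Q\mathbf z_{h'})^2}{w(x_h,x_{h'})},
$$

where

$$
w(x,y)=ar+\sum_{j=0}^{L-1}\frac{c_j}{(x+\lambda_j)(y+\lambda_j)}.
$$

The first algorithm is designed to halve the error of a preliminary estimate.

**Algorithm 1** (One stage). The input is $\mathbf M_0\in\mathcal M$, a radius $\rho$, a rank $r$, a number $B\ge H_r$, and $T$ records.

1. Let $\mathbf N$ be a best approximation of $\mathbf M_0$ of rank at most $r$, in Frobenius norm. Set
$$
R=8\rho\sqrt r,\qquad\mathbf M(\mathbf P)=\mathbf N+R\,\mathbf P_{12},\qquad\eta=\frac{a}{8V}\sqrt{\frac{\ell r}{BT}} .
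$$
2. Let $\mathcal K=\{\mathbf P\succeq\mathbf 0:\operatorname{tr}\mathbf P\le1,\ \mathbf M(\mathbf P)\in\mathcal M\}$. If $\mathcal K$ is empty, return $\mathbf M_0$. Otherwise let $\mathbf P_1$ minimize $\mathcal B(\cdot,\mathbf 0)$ over $\mathcal K$.
3. For $t=1,\dots,T$, set $\mathbf M_t=\mathbf M(\mathbf P_t)$, and let $\mathbf G_t$ be the gradient of the $t$th record at $\mathbf M_t$. Put
$$
\mathbf W_t=\eta\mathbf G_t^\sharp,\qquad\chi_t=\mathbf 1\{\|\mathbf W_t\|_{\mathbf P_t,*}^2\le a\omega/(4B)\},
$$
$$
\mathbf P_{t+1}=\arg\min_{\mathbf P\in\mathcal K}\{\chi_t\langle\mathbf W_t,\mathbf P\rangle+\mathcal B(\mathbf P,\mathbf P_t)\}.
$$
4. Return $(\mathbf M_1+\dots+\mathbf M_T)/T$.

The minimizations may be inexact. With $\mathbf P_0=\mathbf W_0=\mathbf 0$ and $\chi_0=0$, it suffices that, for $0\le t\le T$, the point $\mathbf P_{t+1}\in\mathcal K$ satisfies

$$
\langle\chi_t\mathbf W_t+\nabla\Psi(\mathbf P_{t+1})-\nabla\Psi(\mathbf P_t),\ \mathbf P_{t+1}-\mathbf Q\rangle\le\frac1{T+1}\quad\text{for all }\mathbf Q\in\mathcal K.\tag{5}
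$$

The second algorithm runs these stages at a sequence of target accuracies and selects one result. Let $\Lambda=2^{30}\mu^2V^2/\underline\gamma^2$.

**Algorithm 2** (The estimator). Under Scheme II, first put the records in uniformly random order.

1. For each level $j\ge0$, set
$$
B_j=2^j(H_1+4\omega/\delta),\qquad\rho_j^2=4\Lambda B_j/s,\qquad r_j=\max\{r\le a:H_r\le B_j\}.
$$
Let $J_j$ be the least nonnegative integer with $2^{J_j}\rho_j\ge K$.
2. At each level, start from $\mathbf 0$ and from the first record. For $h=J_j,\dots,1$, apply Algorithm 1 to the current estimate, with $\rho=2^h\rho_j$, $r=r_j$, $B=2^hB_j$ and the next $T_h=\lfloor2^{-h-1}m\rfloor$ records. Call the result $\widehat{\mathbf M}_j$.
3. Let $\hat\jmath$ be the least $j$ such that $\|\widehat{\mathbf M}_j-\widehat{\mathbf M}_{j'}\|_F\le2\rho_{j'}$ for all $j'\ge j$. Return $\widehat{\boldsymbol\Theta}=\boldsymbol\Theta(\widehat{\mathbf M}_{\hat\jmath})$.

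Once $\rho_j\ge K$, we have $\widehat{\mathbf M}_j=\mathbf 0$, and comparisons with that level hold automatically. The procedure is therefore finite.

In the next statement we count real arithmetic operations, with matrix decompositions and evaluations of $\ln$ and $b_k'$ treated as primitives.

**Theorem 3.** *Given $\mathbf U$, Algorithm 2 can be implemented with at most $m\log_2m$ convex programs, each processed in a number of operations polynomial in $n$, $q$ and $\ln m$. Theorem 1 holds for this implementation.*

## 5. Discussion

A low-rank mean structure lets outcomes share information even when their errors are arbitrarily dependent, and the correlations need not be modeled. Under modular missingness, the cost of dependence is determined by the total size of the $r$ largest modules, together with the term $d/n$.

Several questions remain. Theorem 2 concerns particular designs and sampling laws, and we do not claim that $\kappa_r$ is the right complexity for every individual law. Nor do we claim optimal dependence on $\mu$, the curvature bounds or $\delta$. A logarithm remains in (2), where only the margins of $\pi$ are bounded above. Missingness that depends on the outcome values is not covered. Finally, our constants were chosen to simplify the proofs, and we have not studied numerical performance. It would be useful to know whether a robust version of the estimator in [20] also attains (4).

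## Appendix A. Proof of Theorem 1

Both versions of Condition 3 imply

$$
\ell\le\omega,\qquad\omega d\le H_1,\qquad\boldsymbol\Gamma_i\preceq\mu\omega\operatorname{diag}(\boldsymbol\Gamma_i).\tag{6}
$$

Under (b) these are immediate, since $\mu\ge1$ and $\boldsymbol\Gamma_i$ is diagonal. Under (a), the first follows from

$$
nq\kappa_1\ge\sum_i\mathbf 1^\top\boldsymbol\Gamma_i\mathbf 1=nq\,\mathrm E|S|^2/\ell\ge nq\ell .
$$

The second holds by definition, and the third follows from $\operatorname{diag}(\boldsymbol\Gamma_i)\succeq\mathbf I/\mu$.

We need four lemmas. The first is a deterministic regret bound of a standard type.

**Lemma A.1.** *In Algorithm 1, suppose $\mathbf M^\circ\in\mathcal M$ has rank at most $r$ and $\|\mathbf M_0-\mathbf M^\circ\|_F\le\rho$. Then some $\mathbf P^\circ\in\mathcal K$ satisfies $\mathbf M(\mathbf P^\circ)=\mathbf M^\circ$ and $\operatorname{tr}\mathbf P^\circ\le1/\sqrt2$. Moreover,*

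$$
\frac{2\eta}{R}\sum_{t=1}^T\chi_t\langle\mathbf G_t,\mathbf M_t-\mathbf M^\circ\rangle\le4a+\sum_{t=1}^T\chi_t\|\mathbf W_t\|_{\mathbf P_t,*}^2 .
$$

**Proof.** The matrix $\mathbf M^\circ-\mathbf N$ has rank at most $2r$ and Frobenius norm at most $2\rho$. Write its singular value decomposition as $\sum_he_h\mathbf f_h\mathbf g_h^\top$, and set

$$
\mathbf P^\circ=\frac1R\sum_he_h\begin{pmatrix}\mathbf f_h\\\mathbf g_h\end{pmatrix}\begin{pmatrix}\mathbf f_h\\\mathbf g_h\end{pmatrix}^{\!\top}.
$$

Then $\mathbf M(\mathbf P^\circ)=\mathbf M^\circ$, $\operatorname{tr}\mathbf P^\circ\le4\rho\sqrt{2r}/R=1/\sqrt2$, and $\|\mathbf P^\circ\|_F^2\le16\rho^2/R^2=1/(4r)$. Since $\sum_jc_j/\lambda_j\le2a$,

$$
\mathcal B(\mathbf P^\circ,\mathbf 0)\le\frac a8+\sum_j\frac{c_j}{\lambda_j}\operatorname{tr}\mathbf P^\circ\le3a .
$$

Next let $\mathbf P$ and $\mathbf P+\mathbf Q$ be positive semidefinite, and put $x=\|\mathbf Q\|_{\mathbf P}$. Because $c_0=1$, we have $\mathbf Q\preceq x(\mathbf P+\lambda_0\mathbf I)$. Hence, for $z\in[0,1]$ and every $j$,

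$$
(\mathbf P+z\mathbf Q+\lambda_j\mathbf I)^{-1}\succeq(1+zx)^{-1}(\mathbf P+\lambda_j\mathbf I)^{-1}.
$$

The map $\mathbf F\mapsto\operatorname{tr}(\mathbf{FQFQ})$ is increasing on positive semidefinite matrices. It follows that $\|\mathbf Q\|_{\mathbf P+z\mathbf Q}\ge x/(1+zx)$, and Taylor's formula gives

$$
\mathcal B(\mathbf P+\mathbf Q,\mathbf P)\ge\int_0^1\frac{(1-z)x^2}{(1+zx)^2}\,dz=x-\ln(1+x).
$$

If $g=\|\mathbf W\|_{\mathbf P,*}\le1/2$, maximizing over $x$ yields

$$
-\langle\mathbf W,\mathbf Q\rangle-\mathcal B(\mathbf P+\mathbf Q,\mathbf P)\le-g-\ln(1-g)\le g^2.\tag{7}
$$

By (6), $a\omega\le B$, so (7) applies to $\mathbf W=\chi_t\mathbf W_t$. Combining it with (5) and the three-point identity for $\mathcal B$ gives

$$
\chi_t\langle\mathbf W_t,\mathbf P_t-\mathbf P^\circ\rangle\le\mathcal B(\mathbf P^\circ,\mathbf P_t)-\mathcal B(\mathbf P^\circ,\mathbf P_{t+1})+\chi_t\|\mathbf W_t\|_{\mathbf P_t,*}^2+\frac1{T+1}.
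$$

Sum over $0\le t\le T$, and use $\langle\mathbf W_t,\mathbf P_t-\mathbf P^\circ\rangle=(2\eta/R)\langle\mathbf G_t,\mathbf M_t-\mathbf M^\circ\rangle$ for $t\ge1$. □

The second lemma controls the dependence within a record. Its expectations refer to the law of $(I,S,\mathbf y)$.

**Lemma A.2.** *Fix $\mathbf M\in\mathcal M$ and $\mathbf P\succeq\mathbf 0$ with $\operatorname{tr}\mathbf P\le1$. Then*

$$
\mathrm E\{\mathbf 1(I=i)\boldsymbol\xi\boldsymbol\xi^\top\}\preceq\ell\mu\omega V^2\operatorname{diag}(\pi_{i1},\dots,\pi_{iq})\tag{8}
$$

*for every $i$, and*

$$
\mathrm E\|\mathbf G(\mathbf M)^\sharp\|_{\mathbf P,*}^2\le\frac{32V^2H_r}{\ell ar}.\tag{9}
$$

**Proof.** *Step 1: second moments.* Let $V^2\boldsymbol\Sigma_i$ be the second moment matrix of $(b_k'(\theta_{ik})-y_k)_{k\le q}$ given $I=i$. By Conditions 1 and 2, $\boldsymbol\Sigma_i$ is positive semidefinite with diagonal entries at most one. Also,

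$$
\boldsymbol\Xi_i:=\frac{nq}{\ell V^2}\mathrm E\{\mathbf 1(I=i)\boldsymbol\xi\boldsymbol\xi^\top\}=\boldsymbol\Gamma_i\circ\boldsymbol\Sigma_i,
$$

where $\circ$ is the entrywise product. The Schur product theorem and (6) give (8).

*Step 2: a bound on the dual norm.* For $x,y\ge0$, we claim that

$$
\frac1{w(x,y)}\le\frac{3L}{a}\left(x+y+\frac1a+a2^{-L}xy\right).\tag{10}
$$

Since $c_j\ge a\lambda_j/L$, the left side is at most $(L/a)(x+y+\lambda_j+xy/\lambda_j)$ for each $j$. There are three cases.

- If $\sqrt{xy}\le\lambda_0$, then $\lambda_0+xy/\lambda_0\le2/a$.
- If $\lambda_{j-1}<\sqrt{xy}\le\lambda_j$ for some $1\le j<L$, then $\lambda_j+xy/\lambda_j\le3(x+y)/2$.
- If $\sqrt{xy}>\lambda_{L-1}$, then $\lambda_{L-1}+xy/\lambda_{L-1}\le(x+y)/2+2a2^{-L}xy$.

This proves (10).

Suppose now that a random $d\times q$ matrix $\mathbf F$ satisfies, for all unit vectors $\mathbf f$ and $\mathbf g$,

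$$
\mathrm E\mathbf F\mathbf F^\top\preceq v_0\mathbf I,\qquad\mathrm E\mathbf F^\top\mathbf F\preceq v_0\mathbf I,\qquad\mathrm E(\mathbf f^\top\mathbf F\mathbf g)^2\le2^Lv_0/a.\tag{11}
$$

Then $\mathrm E\operatorname{tr}\{\mathbf P(\mathbf F^\sharp)^2\}\le v_0$ and $\mathrm E\|\mathbf F^\sharp\|_F^2\le2av_0$. For unit vectors $\mathbf z=(\mathbf f;\mathbf g)$ and $\mathbf z'=(\mathbf f';\mathbf g')$ in $\mathbb R^{d+q}$, Minkowski's inequality gives

$$
\mathrm E(\mathbf z^\top\mathbf F^\sharp\mathbf z')^2\le\frac{2^Lv_0}{a}\big(\|\mathbf f\|\|\mathbf g'\|+\|\mathbf f'\|\|\mathbf g\|\big)^2\le\frac{2^Lv_0}{a}.
$$

Insert (10) in the definition of the dual norm, and use $\sum_hx_h\le1$. This yields

$$
\mathrm E\|\mathbf F^\sharp\|_{\mathbf P,*}^2\le\frac{3L}{a}(2v_0+2v_0+v_0)=\frac{15Lv_0}{a}.\tag{12}
$$

*Step 3: version (b).* For $\mathbf G=\mathbf G(\mathbf M)$, the three expectations in (11) equal $V^2/\ell$ times, respectively,

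$$
\sum_i\operatorname{tr}(\boldsymbol\Xi_i)\mathbf u_i\mathbf u_i^\top,\qquad\sum_i\|\mathbf u_i\|^2\boldsymbol\Xi_i,\qquad\sum_i(\mathbf f^\top\mathbf u_i)^2\,\mathbf g^\top\boldsymbol\Xi_i\mathbf g.\tag{13}
$$

Under (b), $\ell=1$ and $\boldsymbol\Xi_i\preceq\boldsymbol\Gamma_i\preceq\kappa_1\mathbf I$, with $\kappa_1\le2^Lv/a$. Thus (11) holds with $v_0=V^2v$, and (12) proves (9).

*Step 4: version (a).* We first transfer the eigenvalue bound from $\boldsymbol\Gamma_i$ to $\boldsymbol\Xi_i$, as in Bapat and Sunder [4]. Let $x$ be the $r$th largest eigenvalue of $\boldsymbol\Gamma_i$, and let $\mathbf Q$ be the positive part of $\boldsymbol\Gamma_i-x\mathbf I$. Then $rx+\operatorname{tr}\mathbf Q\le\kappa_r$ and

$$
\boldsymbol\Xi_i\preceq x\mathbf I+\mathbf Q\circ\boldsymbol\Sigma_i .
$$

The matrix $\mathbf Q\circ\boldsymbol\Sigma_i$ is positive semidefinite, with trace at most $\operatorname{tr}\mathbf Q$. Hence the $r$ largest eigenvalues of $\boldsymbol\Xi_i$ sum to at most $\kappa_r$.

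Let $\boldsymbol\Pi_i$ project onto the corresponding $r$ eigenvectors. Write $\mathbf G=\mathbf F_1+\mathbf F_2$, where $\mathbf F_2=\mathbf G\boldsymbol\Pi_I$, and put $v_0=V^2H_r/(\ell r)$.

For $\mathbf F_1$, the formulas (13) hold with $\boldsymbol\Xi_i$ replaced by $(\mathbf I-\boldsymbol\Pi_i)\boldsymbol\Xi_i(\mathbf I-\boldsymbol\Pi_i)$. This matrix has trace at most $\nu_1q$ and spectral norm at most $\kappa_r/r$. Since $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I_d$, the three expressions are bounded by $\nu_1q\mathbf I$, $(d\kappa_r/r)\mathbf I$ and $\kappa_r/r$. So $\mathbf F_1$ satisfies (11), and $\mathrm E\|\mathbf F_1^\sharp\|_{\mathbf P,*}^2\le15v_0/a$.

For $\mathbf F_2$, we use $w\ge ar$ to obtain

$$
\mathrm E\|\mathbf F_2^\sharp\|_{\mathbf P,*}^2\le\frac{2\,\mathrm E\|\mathbf F_2\|_F^2}{ar}\le\frac{2V^2d\kappa_r}{\ell ar}\le\frac{2v_0}{a}.
$$

Minkowski's inequality and $(\sqrt{15}+\sqrt2)^2<32$ give (9). □

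Algorithm 2 uses only the first $\lfloor m/2\rfloor$ records. Under Scheme II, let $\mathcal R$ consist of the last $\lceil n/2\rceil$ subjects in the random order, and put $\Upsilon=16K\sqrt{d+1/\delta}$. Under Scheme I, let $\mathcal R=\{1,\dots,n\}$ and $\Upsilon=0$. Let $\mathcal H$ be the event that

$$
\|\boldsymbol\theta\|^2\le4\sum_{i\in\mathcal R}\theta_i^2+\Upsilon^2\tag{14}
$$

for all $\boldsymbol\theta$ in the column space of $\mathbf A$ with $\|\boldsymbol\theta\|_\infty\le2K$.

**Lemma A.3.** $\Pr(\mathcal H)\ge1-\delta/2$.

**Proof.** Only Scheme II needs an argument. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Let $F$ be the maximum of $\sum_i\epsilon_i\theta_i^2$ over the vectors above that also satisfy $\|\boldsymbol\theta\|\le\Upsilon$.

The square function is $4K$-Lipschitz on $[-2K,2K]$. The contraction and Efron–Stein inequalities [5, Theorems 11.6 and 3.1] therefore give

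$$
\mathrm EF\le4K\Upsilon\,\mathrm E\|\mathbf U^\top\boldsymbol\epsilon\|\le4K\Upsilon\sqrt d,\qquad\operatorname{var}F\le2\sup_{\boldsymbol\theta}\sum_i\theta_i^4\le8K^2\Upsilon^2 .
$$

By Chebyshev's inequality, with probability at least $1-\delta/4$,

$$
F\le K\Upsilon\big(4\sqrt d+\sqrt{32/\delta}\big)\le\Upsilon^2/2 .
$$

On this event, rescaling shows that $\sum_i\epsilon_i\theta_i^2\le\|\boldsymbol\theta\|^2/2$ for every admissible $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\ge\Upsilon$. Hence (14) holds with $\mathcal R$ replaced by the uniformly random subset $\{i:\epsilon_i=-1\}$.

A uniformly random subset can also be generated as the last $N$ subjects, where $N\sim\operatorname{Bin}(n,1/2)$ is independent of the order. Given the order, this subset lies in $\mathcal R$ with probability at least $1/2$. Failure of (14) for $\mathcal R$ implies failure for all its subsets. Thus $\Pr(\mathcal H^c)/2\le\delta/4$. □

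Fix $\boldsymbol\Theta^\circ=\boldsymbol\Theta(\mathbf M^\circ)$ attaining the minimum in Theorem 1. Put $r^\circ=r(\boldsymbol\Theta^\circ)\vee1$ and $\alpha=\overline\gamma\|\boldsymbol\Theta^\circ-\boldsymbol\Theta^*\|_\pi$.

**Lemma A.4.** *Consider a call of Algorithm 1 within Algorithm 2 for which*

$$
r\ge r^\circ,\qquad\ell T\rho^2\ge\Lambda B,\qquad\rho^2\ge256\mu\alpha^2/\underline\gamma^2,\qquad\rho^2\ge16\Upsilon^2/n.\tag{15}
$$

*Outside an event of probability at most $\omega/B$, the following holds: if $\mathcal H$ occurs and $\|\mathbf M_0-\mathbf M^\circ\|_F\le\rho$, then the output is within $\rho/2$ of $\mathbf M^\circ$ in Frobenius norm.*

**Proof.** Condition on the records preceding the stage, and suppose that $\|\mathbf M_0-\mathbf M^\circ\|_F\le\rho$. Let $\mathrm E_t$ denote expectation given all records before the $t$th record of the stage.

The conditional law of that record has a density $f_t(I)$ with respect to the law in Section 2, where

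$$
0\le f_t\le2,\qquad f_t(i)\ge1\quad\text{for }i\in\mathcal R .
$$

Indeed, $f_t=1$ under Scheme I. Under Scheme II, if $n'\ge n/2$ subjects remain, then $f_t$ equals $n/n'$ on them and zero elsewhere.

Define

$$
\boldsymbol\Delta_t=\boldsymbol\Theta(\mathbf M_t)-\boldsymbol\Theta^\circ,\qquad D_t=\sum_{i,k}f_t(i)\pi_{ik}\Delta_{t,ik}^2,
$$

$$
\zeta_t=\langle\mathbf G_t,\mathbf M_t-\mathbf M^\circ\rangle,\qquad\varepsilon^2=\frac{V^2B}{\ell T}.
$$

We bound $\sum_t\chi_t\zeta_t$ from both sides.

*Upper bound.* By (9) and the choice of $\eta$,

$$
\mathrm E_t\|\mathbf W_t\|_{\mathbf P_t,*}^2\le a/T.\tag{16}
$$

The variables $\chi_t\|\mathbf W_t\|_{\mathbf P_t,*}^2$ lie in $[0,a\omega/(4B)]$. Their conditional means sum to at most $a$, so their conditional variances sum to at most $a^2\omega/(4B)$. By Chebyshev's inequality, their sum exceeds $2a$ with probability at most $\omega/(4B)$. Otherwise Lemma A.1 gives

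$$
\sum_t\chi_t\zeta_t\le3aR/\eta=192\,T\rho\varepsilon.\tag{17}
$$

*Lower bound.* We have $\zeta_t=\ell^{-1}\sum_k\xi_k\Delta_{t,Ik}$, evaluated at the current record. Conditions 1 and 2 and the Cauchy–Schwarz inequality give

$$
\mathrm E_t\zeta_t=\sum_{i,k}f_t(i)\pi_{ik}\{b_k'(\theta^\circ_{ik}+\Delta_{t,ik})-b_k'(\theta^*_{ik})\}\Delta_{t,ik}\ge\underline\gamma D_t-\alpha\sqrt{2D_t}.
$$

By (8), $\mathrm E_t\zeta_t^2\le\mu\omega V^2D_t/\ell$. By (16) and Markov's inequality, $\mathrm E_t(1-\chi_t)\le4B/(\omega T)$. Consequently $|\mathrm E_t\{(1-\chi_t)\zeta_t\}|\le2\varepsilon\sqrt{\mu D_t}$, and

$$
\mathrm E_t(\chi_t\zeta_t)\ge\frac34\underline\gamma D_t-\frac{4\alpha^2+8\mu\varepsilon^2}{\underline\gamma}.
$$

The Dubins–Savage inequality [9] states that square-integrable martingale differences $e_t$ satisfy

$$
\Pr\Big(\sum_te_t\ge x\sum_t\mathrm E_te_t^2+y\Big)\le\frac1{1+xy}\qquad(x,y>0).
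$$

Apply it to $e_t=\mathrm E_t(\chi_t\zeta_t)-\chi_t\zeta_t$, with $x=\underline\gamma\ell/(4\mu\omega V^2)$ and $y=8T\mu\varepsilon^2/\underline\gamma$. Then $x\mathrm E_te_t^2\le\underline\gamma D_t/4$ and $xy=2B/\omega$. Hence, except with probability at most $\omega/(2B)$,

$$
\sum_t\chi_t\zeta_t\ge\frac{\underline\gamma}{2}\sum_tD_t-\frac{T(4\alpha^2+16\mu\varepsilon^2)}{\underline\gamma}.\tag{18}
$$

*Conclusion.* On $\mathcal H$, apply (14) to each column of $\boldsymbol\Delta_t$. Since $f_t(i)\pi_{ik}\ge1/(\mu nq)$ for $i\in\mathcal R$,

$$
\|\mathbf M_t-\mathbf M^\circ\|_F^2\le4\mu D_t+\Upsilon^2/n .
$$

Put $z=\mu\varepsilon/(\underline\gamma\rho)$, so that $z\le2^{-15}$ by (15). By convexity, (17) and (18), the squared error of the output is at most

$$
(1536z+128z^2)\rho^2+\frac{32\mu\alpha^2}{\underline\gamma^2}+\frac{\Upsilon^2}{n}\le\frac{\rho^2}{16}+\frac{\rho^2}{8}+\frac{\rho^2}{16}=\frac{\rho^2}{4}.\qquad\square
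$$

**Completion of the proof.** We first check the stage sizes. By (6) and $\Lambda\ge2^{32}K^2$, we have $\rho_j^2\ge4K^2/m$. If $1\le h\le J_j$, then $2^{h-1}\rho_j<K$, so $m>4^h\ge2^{h+1}$. Thus $T_h\ge2^{-h-2}m$, and

$$
\ell T_h(2^h\rho_j)^2\ge\Lambda\,2^hB_j .
$$

This is the second requirement in (15). The fourth is trivial under Scheme I. Under Scheme II, it follows from $s=n\ell$ and $B_0\ge\ell(d+1/\delta)$.

Let $j^\circ$ be the least $j$ with $B_j\ge H_{r^\circ}$ and $\rho_j^2\ge64\mu\alpha^2/\underline\gamma^2$. Every stage at a level $j\ge j^\circ$ satisfies all of (15). The total failure probability in Lemmas A.3 and A.4 is at most

$$
\frac\delta2+\sum_{j\ge0}\sum_{h\ge1}\frac{\omega}{2^hB_j}=\frac\delta2+\frac{2\omega}{B_0}\le\delta .
$$

Work outside these failure events. Each level starts at distance at most $K\le2^{J_j}\rho_j$ from $\mathbf M^\circ$. Induction over its stages gives $\|\widehat{\mathbf M}_j-\mathbf M^\circ\|_F\le\rho_j$ for all $j\ge j^\circ$. It follows that $\hat\jmath\le j^\circ$, and the selection rule gives

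$$
\|\widehat{\mathbf M}_{\hat\jmath}-\mathbf M^\circ\|_F\le3\rho_{j^\circ}.
$$

By the minimality of $j^\circ$,

$$
\rho_{j^\circ}^2\le\max\left\{\frac{4\Lambda(H_1+4\omega/\delta)}{s},\ \frac{8\Lambda H_{r^\circ}}{s},\ \frac{128\mu\alpha^2}{\underline\gamma^2}\right\}.
$$

Finally, $\|\boldsymbol\Theta^\circ-\boldsymbol\Theta^*\|_F^2/(nq)\le\mu\|\boldsymbol\Theta^\circ-\boldsymbol\Theta^*\|_\pi^2$. The triangle inequality completes the proof. □

## Appendix B. Proof of Theorem 2

We use Assouad's method. Partition the subjects into groups that are unions of classes. Choose disjoint groups of outcomes that together cover a fraction $\varphi$ of all outcomes. At least one of the two families will have at most $r$ groups. A *cell* is the product of a subject group and an outcome group.

Let $\boldsymbol\Theta^*$ equal $x$ or $-x$ on each cell, with independent uniform signs, and zero elsewhere. If $x\le K$, then $\boldsymbol\Theta^*\in\mathcal C$ and $r(\boldsymbol\Theta^*)\le r$. Within a record, let all outcomes in a group share one $\mathcal N(0,\sigma^2)$ error. Different groups, and the ungrouped outcomes, have independent errors. A record that meets a cell then supplies exactly one Gaussian observation of its value.

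Suppose the expected number of records meeting any given cell is at most $t$, and take $x^2=\min\{K^2,\sigma^2/(4t)\}$. Two data laws that differ in one sign have Kullback–Leibler divergence at most $2x^2t/\sigma^2\le1/2$. By Pinsker's inequality, any guess of a given sign is wrong with probability at least $1/4$.

Guess each sign from the average of $\widetilde{\boldsymbol\Theta}$ over the cell. A wrong guess forces a mean squared error of at least $x^2$ on that cell. The proportion of wrong cells, weighted by their sizes, lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. Hence, for some choice of signs, with probability at least $1/8$,

$$
\frac{\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\ge\frac\varphi8\min\left(K^2,\frac{\sigma^2}{4t}\right).\tag{19}
$$

It remains to choose groups for each term of $\Phi$. Each class contains at most $2n/d$ subjects.

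For the term $rq/s$, merge the classes into $r$ groups of at most $4n/r$ subjects, and make each outcome its own group. In both cases, $\varphi=1$ and we may take $t=4s/(rq)$.

For the other terms, use the $d$ classes as the subject groups.

- For $rd/s$ in case (i), split the outcomes into $r$ groups of size at most $2q/r$. Then $\varphi=1$ and $t=4s/(rd)$.
- For $d/n$ in case (ii), put all outcomes in one group. Then $\varphi=1$ and $t=2n/d$.
- For $dq_r/s$ when $\sigma^2d\le K^2n\tau$, use the $r$ largest modules as groups, or all modules if there are fewer. Then $\varphi=q_r/q$ and $t=2n\tau/d$, so the right side of (19) equals $\sigma^2dq_r/(64s)$.
- For $dq_r/s$ when all modules have size $g$, distribute them evenly among $r\wedge(q/g)$ groups. Each group contains at most $2q/q_r$ modules. Then $\varphi=1$, and a union bound permits $t=4s/(dq_r)$.

Choosing the construction for the largest term of $\Phi$ proves the theorem. □

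## Appendix C. Details on computation

**Proof of Theorem 3.** Since $\rho_j^2\ge2^{j+2}K^2/m$, at most $\log_2m$ levels have $J_j>0$. Each of them requires $\sum_h(T_h+1)\le m$ minimizations.

We use the following property of the ellipsoid method [6, Theorem 2.4]. Suppose a convex body in $\mathbb R^N$ lies in the unit ball and contains a ball of radius $x$, and a convex objective is bounded on it by $F_0$ in absolute value. Then $O\{N^2\ln(2F_0/(x\epsilon))\}$ separation and gradient steps produce a feasible point with objective gap at most $\epsilon$, for $0<\epsilon\le F_0$.

The set $\mathcal K$ lies in the Frobenius unit ball. Separation requires one eigen-decomposition and a check of $2nq+1$ linear inequalities. To find an inner ball, suppose the hypothesis of Lemma A.1 holds. Every stage has $\rho<2K$, so $e=R/\{32K(d+q)\}$ is at most one. Consider

$$
\mathbf P=\mathbf P^\circ-\frac eR(\mathbf M^\circ)^\sharp+\frac{\mathbf I}{8(d+q)} .
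$$

Its least eigenvalue is at least $3/\{32(d+q)\}$, its trace is less than $0.84$, and $\mathbf M(\mathbf P)=(1-e)\mathbf M^\circ$. A perturbation of Frobenius norm $x$ changes each entry of $\boldsymbol\Theta\{\mathbf M(\mathbf P)\}$ by at most $\sqrt{nq}\,Rx$. Thus $\mathcal K$ contains the ball around $\mathbf P$ of radius $1/\{32(d+q)\sqrt{nq}\}$.

Since $w\le3a^2$, each objective is $O(a^2)$ on $\mathcal K$ and has a $3a^2$-Lipschitz gradient. The diameter of $\mathcal K$ is at most two. If (5) fails for some $\mathbf Q$, moving a fraction $1/\{12a^2(T+1)\}$ of the way towards $\mathbf Q$ lowers the objective by more than $1/\{24a^2(T+1)^2\}$. An objective gap of at most this size therefore implies (5).

Run the ellipsoid method for the corresponding number of steps, and let the stage return $\mathbf M_0$ if it finds no feasible point. Every stage then returns a member of $\mathcal M$ within the stated operation count. Condition (5) holds whenever the hypothesis of Lemma A.1 does, and this is the only case used in Appendix A. □
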